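\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\MA}{\mathbf{A}}
\newcommand{\ML}{\mathbf{L}}
\newcommand{\Mb}{\mathbf{b}}
\newcommand{\Mu}{\mathbf{u}}

\begin{document}

\title{Beyond the squared effect: mean-square rates of reduced models for vector-valued variables of interest with independent parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual model reduction approximates a variable of interest with an error bounded by the product of a primal and a dual error. We show that this squared effect is not the limit in mean square. We consider uniformly well-posed linear equations whose operator is a uniformly convergent affine series in independent bounded parameters, with densities bounded from below, and a Hilbert--Schmidt output operator. We construct affine reduced models of order $O(n^{1+\delta})$ whose error is at most a constant times $n^{-1/2+\delta}$ times the product of the best $n$-term polynomial errors of the primal and dual solutions, plus a remainder of arbitrarily high algebraic order. The fluctuations of the operator need not be small. For the class of problems whose fluctuations decay with exponent $\alpha$ and whose output operator has singular values at most $i^{-\tau}$, with uniformly distributed parameters, we deduce that the optimal convergence exponent of affine reduced models is exactly $\alpha+\min\{\tau,\alpha+1/2\}$. For scalar outputs it is $2\alpha+1/2$. On the same class, the exponent $2\alpha$ cannot be exceeded in the uniform norm, nor in mean square by uniformly stable Petrov--Galerkin projections on parameter-independent spaces.
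\end{abstract}

\section{Introduction}

We study parameter-dependent linear equations
\begin{equation}\label{eq:problem}
A(\xi)u(\xi)=b,\qquad A(\xi)=A_0+\sum_{j\ge1}\xi_jA_j,\qquad \xi\in\Xi=[-1,1]^{\mathbb N},
\end{equation}
when only a variable of interest $s(\xi)=Lu(\xi)$, with values in a Hilbert space $Z$, is needed. Model reduction replaces \eqref{eq:problem} by a small system with the same structure. We call \emph{reduced model of order $N$} a system
\begin{equation}\label{eq:rom}
\MA(\xi)\Mu(\xi)=\Mb,\qquad \MA(\xi)=\MA_0+\sum_{j\ge1}\xi_j\MA_j,\qquad \widetilde s(\xi)=\ML\Mu(\xi),
\end{equation}
where $\MA(\xi)\in\mathbb R^{N\times N}$ is invertible on $\Xi$, $\Mb\in\mathbb R^N$, and $\ML:\mathbb R^N\to Z$ is linear. A Petrov--Galerkin projection on fixed spaces has this form. The basic question is how fast $s-\widetilde s$ can decrease with $N$.

The classical answer is the \emph{squared effect} \cite{PG,RHP}. Zahm, Billaud-Friess and Nouy \cite{ZBN} established it for vector-valued variables of interest. With the dual variable $Q(\xi)$ defined by $A(\xi)^*Q(\xi)=L^*$, they show that the estimate $\widetilde s=L\widetilde u+\widetilde Q^*(b-A\widetilde u)$ satisfies
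\begin{equation}\label{eq:squared}
\|s-\widetilde s\|\le\|u-\widetilde u\|\,\|A^*(Q-\widetilde Q)\|.
\end{equation}
The primal and dual convergence rates therefore add up. For infinitely many parameters, these rates are known from the theory of sparse polynomial approximation \cite{BCM,CD,CDS}, and optimal reduced spaces do not improve them in general \cite{BCD}. The conclusion of \cite{ZBN} points to the Cauchy--Schwarz inequality as the weak step of such estimates. This leaves open whether the loss affects only the estimate, or whether better reduced models exist.

In this paper we show that better models exist when the parameters are independent and the error is measured in mean square. Let $E_n(u)$ and $E_n(Q)$ be the best $n$-term polynomial errors of the primal and dual variables. Suppose that \eqref{eq:problem} is uniformly well posed, that its series converges uniformly, that the parameters have densities bounded from below, and that $L$ is Hilbert--Schmidt. For any $\delta,\gamma>0$, Theorem \ref{thm:main} provides reduced models of order at most $Cn^{1+\delta}$ with
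\begin{equation}\label{eq:intro}
\|s-\widetilde s\|_{L^2}\le Cn^{\delta}\,\frac{E_n(u)\,E_n(Q)}{\sqrt n}+Cn^{-\gamma}.
\end{equation}
Thus primal and dual exponents $\alpha_1$ and $\alpha_2$ give every exponent below $\alpha_1+\alpha_2+1/2$.

The factor $n^{-1/2}$ has a simple origin. Let $X$ and $Y$ be independent random vectors, and let $X'$ be what remains of $X$ after its $n$ leading principal components are removed. Then $\E|\langle X',Y\rangle|^2\le n^{-1}\E\|X\|^2\,\E\|Y\|^2$. The obstacle is that the primal and dual errors in \eqref{eq:squared} are functions of the same $\xi$, and in the compliant case they coincide. The first part of the paper removes this obstacle. Up to a negligible error, we write $s$ as a combination of $O(n^\delta)$ outputs of enlarged triangular equations. At each stage of such an equation, the primal and dual variables depend on disjoint sets of parameters. We then project on the sum of a primal space and a dual space, as the saddle point method of \cite{ZBN} does in the symmetric case, enriched with principal components of the primal error.

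The second part concerns optimality. We consider the class of problems for which $\sum_jj^\alpha\xi_jA_j$ is uniformly bounded and the singular values of $L$ are at most $i^{-\tau}$. For uniformly distributed parameters, the best worst-case exponent of reduced models on this class is
\[
\alpha+\min\{\tau,\alpha+1/2\}
\]
(Theorems \ref{thm:upper} and \ref{thm:lower}). For a scalar output this is $2\alpha+1/2$, against $2\alpha$ for the squared effect. The exponent $2\alpha$ remains a barrier for all reduced models in the uniform norm, and for stable Petrov--Galerkin projections of \eqref{eq:problem} on fixed spaces in mean square (Proposition \ref{prop:barrier}). The lower bounds use finite-dimensional equations in the class, and are not statements about a particular partial differential equation. As in \cite{ZBN}, we measure online complexity by the size of the reduced system. We do not bound the cost of assembling it, or the offline cost.

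Mlinari\'c and Gugercin \cite{MG} compute models of the form \eqref{eq:rom} by minimizing the $L^2$ error, and \eqref{eq:intro} bounds the infimum in that problem. Rim and Welper \cite{RW} introduce benchmarks for outputs in terms of the number of stored coefficients, and prove lower bounds for transport equations. Exact representations of polynomials by small affine matrices are studied in \cite{BDDHP}. We are not aware of an earlier rate beyond the squared effect for the above class. Several ingredients of our proof are classical. Truncating a state according to both its primal and its dual importance is the principle of balanced truncation \cite{Moore}. We also use the orthogonality behind the Hoeffding decomposition and the idea of decoupling \cite{dlPG}, color coding with balanced families of colorings \cite{AG,AYZ}, and averages over roots of unity \cite{ArG}. The counting argument in the lower bound follows \cite{MR}.

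Section \ref{sec:decoupling} derives the decoupled representation of $s$. Section \ref{sec:projection} analyzes the projection of the enlarged equations and proves \eqref{eq:intro}. Section \ref{sec:rates} contains the convergence rates and the lower bounds.

\section{A decoupled representation of the variable of interest}\label{sec:decoupling}

Let $V$ and $Z$ be real separable Hilbert spaces, complexified when needed. An isomorphism $V\to W'$ between Hilbert spaces becomes an operator on $V$ after composition with an isometry. We therefore take $A_j\in\mathcal L(V)$, $b\in V$ and $L\in\mathcal L(V,Z)$. For a constant $K\ge1$ and a sequence $\omega_J\to0$, we assume the following.
\begin{itemize}
\item[(A1)] $A(\xi)$ is invertible, with $\|A(\xi)\|\le K$ and $\|A(\xi)^{-1}\|\le K$, for all $\xi\in\Xi$.
\item[(A2)] $\|\sum_{j>J}\xi_jA_j\|\le\omega_J$ for all $\xi\in\Xi$ and $J\ge1$.
\item[(A3)] The $\xi_j$ are independent, and the law $\mu_j$ of $\xi_j$ is at least $K^{-1}$ times the uniform law on $[-1,1]$.
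\end{itemize}
We write $\mu=\bigotimes_j\mu_j$ and $\|\cdot\|_2$ for the norm of vector-valued $L^2(\mu)$ spaces. In Sections \ref{sec:decoupling} and \ref{sec:projection} we normalize $\|b\|\le1$ and $\|L\|_{HS}\le1$, and we measure $Q$ in the Hilbert--Schmidt norm.

Let $P_{j,l}$ be the orthonormal polynomial of degree $l$ for $\mu_j$, and let $P_\lambda=\prod_jP_{j,\lambda_j}$ for finitely supported multi-indices $\lambda$. Fix any orthonormal basis $(z_i)$ of $Z$. We define
\begin{equation}\label{eq:En}
E_n(u)=\inf\Big\|u-\sum_{l=1}^nv_lP_{\lambda^l}\Big\|_2,\qquad
E_n(Q)=\inf\Big\|Q-\sum_{l=1}^nv_lz_{i_l}^*P_{\lambda^l}\Big\|_2,
\end{equation}
with infima over the vectors $v_l\in V$, the multi-indices $\lambda^l$ and the indices $i_l$. They are attained by keeping the $n$ largest terms of an orthogonal expansion. The dual approximation uses $n$ vectors in total, whatever the dimension of $Z$, as does the partial dual enrichment of \cite{ZBN}.

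By (A3), $P_{j,l}$ has norm at most $\sqrt K$ for the uniform law. Its expansion in Legendre polynomials and Bernstein's growth inequality then give
\begin{equation}\label{eq:poly}
|P_{j,l}(x)|\le\sqrt K(l+1)\quad(x\in[-1,1]),\qquad
|P_{j,l}(x)|\le(10\sqrt K)^l\quad(x\in\mathbb C,\ |x|\le2).
\end{equation}

\subsection{Leading parameters and sparsity of the derivatives}

The first $h$ parameters $\xi'=(\xi_1,\dots,\xi_h)$ are treated by polynomial approximation. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ on the functions that are polynomials of degree less than $m$ in each of $\xi_1,\dots,\xi_h$.

\begin{lemma}\label{lem:head}
There are $C,c>0$, depending only on $K$, such that $\|u-\Pi u\|_2\le Che^{-cm}$.
\end{lemma}

\begin{proof}
By (A1), $\|A_j\|\le K$. As a function of one variable $\xi_j$, the solution thus extends holomorphically, with bound $2K$, to the points at distance less than $1/(2K^2)$ from $[-1,1]$. Its truncated Chebyshev series in $\xi_j$ has uniform error at most $Ce^{-cm}$. It remains to note that $\Pi$ is the product of the $h$ orthogonal projections acting on one variable each.
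\end{proof}

From now on and until Section \ref{sec:assembly}, we fix integers $n,k,m\ge1$, a number $\rho\in(0,1/4]$, and $h$ such that $2K\omega_h\le\rho$. We also suppose that $A_j=0$ for $j>d$, where $d>h$. No estimate will depend on $d$. With $I=\{h+1,\dots,d\}$, we have
\begin{equation}\label{eq:small}
\Big\|A(\eta)^{-1}\sum_{j\in I}y_jA_j\Big\|\le\rho\max_j|y_j|\qquad(\eta\in\Xi,\ y\in\mathbb C^I).
\end{equation}
Let $\mathcal F=\{\nu\in\mathbb N_0^I:|\nu|\le k\}$. At most $2^k$ elements of $\mathcal F$ have a given support.

Let $F$ be holomorphic in $(\xi_j)_{j\in I}$ near the closed polydisc of radius $2$. We set $F_\nu=\partial^\nu F/\nu!$ and
\[
\|F\|_*^2=\sum_{\nu\in\mathbb N_0^I}\|F_\nu\|_2^2=\E\|F(\eta+\zeta)\|^2.
\]
Here $\eta$ has law $\mu$, and $\zeta$ is independent of $\eta$ and uniform on the torus $\mathbb T^I$. The second equality is Parseval's identity. We denote by $F^{(k)}$ the Taylor polynomial of degree $k$ of $F$ at $0$ in the variables $(\xi_j)_{j\in I}$. The Neumann series and \eqref{eq:small}, with $\eta=(\xi',0)$, give
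\begin{equation}\label{eq:neumann}
\|F-F^{(k)}\|_2\le K(2\rho)^k,\qquad\|F-F^{(k)}\|_*\le K(2\rho)^k\qquad\text{for }F\in\{u,Q,s\}.
\end{equation}
The next lemma transfers the sparsity of $u$ and $Q$ to their derivatives.

\begin{lemma}\label{lem:sparse}
There are sets $\Lambda\subset\mathcal F$ and $\Lambda^Q\subset\mathcal F\times\mathbb N$, with at most $2^kn$ elements each, such that
\begin{align*}
\Delta_u:=\Big(\sum_{\nu\in\mathcal F\setminus\Lambda}\|u_\nu\|_2^2\Big)^{1/2}&\le(15\sqrt K)^k\big(E_n(u)+2K(2\rho)^k\big),\\
\Delta_Q:=\Big(\sum_{\nu\in\mathcal F,\ (\nu,i)\notin\Lambda^Q}\|Q_\nu z_i\|_2^2\Big)^{1/2}&\le(15\sqrt K)^k\big(E_n(Q)+2K(2\rho)^k\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $F=\sum_{\nu\in\mathcal F}a_\nu(\xi')P_\nu$. For $l\ge1$, the mean value property gives $\E P_{j,l}(\eta_j+\zeta_j)=\E P_{j,l}(\eta_j)=0$. Terms with different supports are therefore orthogonal for $\|\cdot\|_*$. By \eqref{eq:poly} and the Cauchy--Schwarz inequality for each support,
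\begin{equation}\label{eq:inverse}
\|F\|_*\le2^{k/2}(10\sqrt K)^k\|F\|_2\le(15\sqrt K)^k\|F\|_2.
\end{equation}
Take a best $n$-term approximation of $u$, and let $v$ be obtained by removing its terms of degree greater than $k$ in $(\xi_j)_{j\in I}$. This removal is an orthogonal projection that fixes $u^{(k)}$, so $\|u^{(k)}-v\|_2\le E_n(u)+K(2\rho)^k$. Let $\Lambda=\{\nu:v_\nu\neq0\}$. Each term of $v$ contributes at most $2^k$ elements to $\Lambda$, and
\[
\Delta_u\le\|u-v\|_*\le\|u-u^{(k)}\|_*+\|u^{(k)}-v\|_*.
\]
We conclude with \eqref{eq:neumann} and \eqref{eq:inverse}. The argument for $Q$ is the same, with $\Lambda^Q=\{(\nu,i):v_\nu z_i\ne0\}$.
\end{proof}

\subsection{Expansion in centered polynomials}

We expand $s$ around a random point $\eta$ and center the monomials. Let $\phi_{j,0}=1$ and
\[
\phi_{j,l}(x,y)=(x-y)^l-\int(x'-y)^l\,d\mu_j(x')\quad(l\ge1),\qquad
\phi_\nu(\xi,\eta)=\prod_{j\in I}\phi_{j,\nu_j}(\xi_j,\eta_j).
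\]
Then $|\phi_{j,l}|\le4^l$ on $[-1,1]^2$. For $l\ge1$ and every $y$, the function $\phi_{j,l}(\cdot,y)$ has mean zero. With $\lambda$ ranging over $\{0,\dots,m-1\}^h$, we define
\begin{equation}\label{eq:T}
\mathcal T_\nu F(\xi)=\sum_\lambda P_\lambda(\xi')\int P_\lambda(\eta')\phi_\nu(\xi,\eta)F_\nu(\eta)\,d\mu(\eta),\qquad
\mathcal T=\sum_{\nu\in\mathcal F}\mathcal T_\nu.
\end{equation}

\begin{proposition}\label{prop:expansion}
The functions $\mathcal T_\nu F$ and $\mathcal T_{\nu'}F$ are orthogonal in $L^2(\mu)$ if $\supp\nu\ne\supp\nu'$. Moreover, with $C,c>0$ depending only on $K$,
\[
\|s-\mathcal Ts\|_2\le C\big(he^{-cm}+(12\rho)^k\big).
\]
\end{proposition}

\begin{proof}
If $j$ belongs to only one of the two supports, then one function has mean zero in $\xi_j$ and the other does not depend on $\xi_j$. This proves the orthogonality. For fixed $(\xi_j)_{j\in I}$, Bessel's and Jensen's inequalities bound the $L^2$ norm of $\mathcal T_\nu F$ in $\xi'$ by $4^k\|F_\nu\|_2$. Hence $\|\mathcal TF\|_2\le2^{k/2}4^k\|F\|_*\le6^k\|F\|_*$.

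For a polynomial $f$ of one variable, Taylor's formula gives
\[
\sum_{l\ge0}\phi_{j,l}(x,y)\frac{\partial^lf(y)}{l!}=f(y)+f(x)-\int f\,d\mu_j,
\]
and the $\mu_j$-average of this in $y$ is $f(x)$. Applying this identity in each variable $\xi_j$, $j\in I$, we get $\mathcal Ts^{(k)}=\Pi s^{(k)}$. Therefore
\[
s-\mathcal Ts=(s-\Pi s)+\Pi(s-s^{(k)})+\mathcal T(s^{(k)}-s),
\]
and the bound follows from Lemma \ref{lem:head} and \eqref{eq:neumann}.
\end{proof}

\subsection{Separation of the parameters by colorings}

A \emph{coloring} is a map $\pi:I\to\{1,\dots,k\}$. Its color classes are $I_a=\pi^{-1}(a)$. A \emph{pattern} is a vector $p\in\mathbb N_0^k$ with $|p|\le k$, and there are at most $4^k$ patterns. Let $\mathcal N^\pi_p$ be the set of $\nu\in\mathcal F$ that have exactly one nonzero entry in $I_a$, equal to $p_a$, for each color with $p_a\ge1$, and no other nonzero entry. For $\nu\in\mathcal F$, the map $\pi$ is injective on $\supp\nu$ if and only if $\nu\in\mathcal N_p^\pi$ for some pattern $p$. This pattern is then unique, and its number $q(p)$ of nonzero entries equals $|\supp\nu|$.

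Given $\pi$ and $p$, we will twice use the random variables
\begin{equation}\label{eq:zeta}
\zeta_j=t_a\epsilon_j\qquad(j\in I_a).
\end{equation}
Here $t_a$ is uniform on $\mathbb T$, $\epsilon_j$ is a uniform $p_a$-th root of unity ($\epsilon_j=1$ if $p_a=0$), and all the $t_a$ and $\epsilon_j$ are independent.

An average over $M$ random colorings would reproduce $\mathcal Ts$ only with an error of order $M^{-1/2}$, which is too large for our purpose. The next proposition raises this error to an arbitrary power by inserting a weight $w$. The weight will not increase the order of the reduced model.

\begin{proposition}\label{prop:coloring}
Let $\kappa_q=k^q(k-q)!/k!$ for $0\le q\le k$, so that $\kappa_q\le e^k$. For all integers $M,T\ge1$, there are colorings $\pi_1,\dots,\pi_M$ and a complex measure $\mathfrak w$ on $\mathbb T^I$, of total variation at most $12^{kT}$, with the following property. If $w(\nu)=\int\chi^\nu d\mathfrak w(\chi)$ and
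\begin{equation}\label{eq:sharp}
s^\sharp=\frac1M\sum_{l=1}^M\sum_p\kappa_{q(p)}\sum_{\nu\in\mathcal N_p^{\pi_l}}w(\nu)\,\mathcal T_\nu s,
\end{equation}
then $\|\mathcal Ts-s^\sharp\|_2\le(Te^{2k}/M)^{T/2}\|\mathcal Ts\|_2$.
\end{proposition}

\begin{proof}
Draw the colorings independently and uniformly. For $\nu\in\mathcal F$, set
\[
c(\nu)=\frac1M\sum_{l=1}^M\sum_p\kappa_{q(p)}\mathbf 1[\nu\in\mathcal N_p^{\pi_l}],\qquad
w(\nu)=\sum_{i=0}^{T-1}(1-c(\nu))^i.
\]
A uniform coloring is injective on a set of size $q$ with probability $1/\kappa_q$. Thus $c(\nu)$ depends only on $\supp\nu$, and it is an average of $M$ independent variables with values in $[0,e^k]$ and mean $1$. Hoeffding's inequality gives
\[
\E(1-c(\nu))^{2T}\le2\,T!\,(e^{2k}/2M)^T\le(Te^{2k}/M)^T.
\]
Since $cw=1-(1-c)^T$, we have $\mathcal Ts-s^\sharp=\sum_\nu(1-c(\nu))^T\mathcal T_\nu s$. We group the terms by support and use Proposition \ref{prop:expansion}. This gives $\E\|\mathcal Ts-s^\sharp\|_2^2\le(Te^{2k}/M)^T\|\mathcal Ts\|_2^2$, and we fix colorings for which the bound holds.

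With the variables \eqref{eq:zeta},
\[
\mathbf 1[\nu\in\mathcal N_p^\pi]=\E\Big[\zeta^\nu\prod_at_a^{-p_a}\Big].
\]
Indeed, the average over $t_a$ forces $\sum_{j\in I_a}\nu_j=p_a$. If $p_a\ge1$, the average over $\epsilon_j$ forces $p_a$ to divide $\nu_j$. Hence on $\mathcal F$, $c$ is the moment sequence of a measure on $\mathbb T^I$ of total variation at most $(4e)^k$. Products of moment sequences correspond to convolutions of measures. So $w$ is represented by a measure of total variation at most $\sum_{i<T}(1+(4e)^k)^i\le12^{kT}$.
\end{proof}

\section{Goal-oriented projection of the decoupled equations}\label{sec:projection}

We now fix a coloring $\pi$ and a pattern $p$, and we drop $\pi$ from the notation $\mathcal N_p^\pi$. Let $\mathfrak m$ be a probability measure on $\mathbb T^I$, and let $g(\eta,\chi)$ be a measurable function with $|g|\le1$. By \eqref{eq:T} and the polar decomposition of $\mathfrak w$, the function $s^\sharp$ is built from terms of the form
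\begin{equation}\label{eq:G}
G(\xi)=4^{-|p|}\sum_{\nu\in\mathcal N_p}\iint g(\eta,\chi)\,\chi^\nu\phi_\nu(\xi,\eta)\,Lu_\nu(\eta)\,d\mu(\eta)\,d\mathfrak m(\chi).
\end{equation}
If $p=0$ or $\mathcal N_p=\emptyset$, then $G$ is constant and is the output of a model of order one. We exclude these cases. In Sections \ref{sec:enlarged} and \ref{sec:galerkin}, only the colors $a$ with $p_a\ge1$, and the indices $j$ of these colors, are considered.

\subsection{An enlarged equation}\label{sec:enlarged}

Let $H=L^2(\mu\otimes\mathfrak m;V)$, a space of functions of $(\eta,\chi)$. For $j\in I_a$, the functions
\[
B_j=-\chi_jA(\eta)^{-1}A_j,\qquad f_j=4^{-p_a}\phi_{j,p_a}(\xi_j,\eta_j)
\]
act on $H$ by pointwise multiplication. The scalar $f_j$ is real, satisfies $|f_j|\le1$, and has mean zero in $\xi_j$.

For each color $a$, let $\mathcal K_a$ be the Hilbert space with orthonormal basis consisting of the vectors $e_{j,l}$, for $j\in I_a$ and $0<l<p_a$, and of two more vectors. We denote these two by $e_{j,0}$ and $e_{j,p_a}$, with the convention that they are the same for all $j\in I_a$. The basis thus consists of one path of length $p_a$ for each $j\in I_a$, and the paths share their endpoints. Let $\mathcal K=\bigotimes_a\mathcal K_a$, and let $e_{\rm in}$ and $e_{\rm out}$ be the tensor products of the initial and of the final vectors. The operators
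\[
S_j'=e_{j,1}e_{j,0}^*,\qquad S_j''=\sum_{l=1}^{p_a-1}e_{j,l+1}e_{j,l}^*\qquad(j\in I_a)
\]
act on the factor $\mathcal K_a$. They perform the first step and the later steps along path $j$. On $\mathcal H=H\otimes\mathcal K$ we define
\[
\mathcal B(\xi)=\sum_j\big(f_jB_j\otimes S_j'+B_j\otimes S_j''\big),\qquad\mathcal A(\xi)=\mathrm{Id}-\mathcal B(\xi).
\]

\begin{lemma}\label{lem:norm}
For all $\xi\in\Xi$, $\|\mathcal B(\xi)\|\le2\rho\le1/2$.
\end{lemma}

\begin{proof}
Take the variables \eqref{eq:zeta} and further independent variables $t_a'$, uniform on $\mathbb T$. Given integers $m_0,m_1,\dots$, define a map $\iota_a$ from $\mathcal K_a$ to the square integrable random variables by
\[
\iota_ae_{j,l}=\zeta_j^{\,l}\,(t_a')^{m_l}\qquad(j\in I_a,\ 0\le l\le p_a).
\]
It is well defined, since $\zeta_j^0=1$ and $\zeta_j^{p_a}=t_a^{p_a}$ do not depend on $j$. The images of the basis vectors are orthonormal, so $\iota_a$ is an isometry.

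Consider $\E[\zeta_j\,\iota_ae_{j',l}\,\overline{\iota_ae_{j'',l'}}]$ for $j,j',j''\in I_a$. It vanishes unless $l'=l+1$ and $m_l=m_{l+1}$. In that case it equals $\E[\epsilon_j\epsilon_{j'}^l\epsilon_{j''}^{-l-1}]$, which is $1$ if $e_{j',l}=e_{j,l}$ and $e_{j'',l+1}=e_{j,l+1}$, and $0$ otherwise. Hence
\[
\iota_a^*\zeta_j\iota_a=\sum_{l<p_a:\ m_l=m_{l+1}}e_{j,l+1}e_{j,l}^*.
\]
This is $S_j'$ for $(m_l)=(0,0,2,3,4,\dots)$ and $S_j''$ for $(m_l)=(1,0,0,\dots)$. With the isometry $\bigotimes_a\iota_a$, the two parts of $\mathcal B(\xi)$ are therefore compressions of the multiplications by $\sum_j\zeta_jf_jB_j$ and by $\sum_j\zeta_jB_j$. Each has norm at most $\rho$ by \eqref{eq:small}.
\end{proof}

Define $\mathcal L:\mathcal H\to Z$ by $\mathcal L(v\otimes e)=\langle e,e_{\rm out}\rangle\iint gLv\,d\mu\,d\mathfrak m$. The enlarged primal and dual equations are
\begin{equation}\label{eq:enlarged}
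\mathcal A(\xi)x(\xi)=u(\eta)\otimes e_{\rm in},\qquad\mathcal A(\xi)^*y^i(\xi)=\mathcal L^*z_i.
\end{equation}
Their right-hand sides do not depend on $\xi$.

A \emph{stage} is an integer vector $r$ with $0\le r\le p$. There are $\prod_a(p_a+1)\le2^k$ stages. We have $\mathcal H=\bigoplus_r\mathcal H_r$, where $\mathcal H_r$ is spanned by the vectors $v\otimes\bigotimes_ae_{j_a,r_a}$. The operator $\mathcal B(\xi)$ has the following structure.
\begin{itemize}
\item[(S)] Each nonzero block of $\mathcal B(\xi)$ increases one entry $r_a$ of the stage by one. The block is constant in $\xi$ if $r_a\ge1$. It depends only on $(\xi_j)_{j\in I_a}$ if $r_a=0$.
\end{itemize}
For $\nu\in\mathcal N_r$ or $\nu\in\mathcal N_{p-r}$, let $e_r(\nu)=\bigotimes_ae_{j_a,r_a}$, where $j_a$ is the element of $I_a\cap\supp\nu$. This element exists if $0<r_a<p_a$, and otherwise the choice of $j_a$ is irrelevant.

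\begin{proposition}\label{prop:solutions}
We have $\mathcal Lx=G$. The components of $x$ and $y^i$ in $\mathcal H_r$ are $x_r=\sum_{\nu\in\mathcal N_r}x_{r,\nu}$ and $y_r^i=\sum_{\nu\in\mathcal N_{p-r}}y^i_{r,\nu}$, where
\begin{align}
x_{r,\nu}&=\Big(\prod_{j\in\supp\nu}f_j\Big)\chi^\nu u_\nu(\eta)\otimes e_r(\nu),\label{eq:x}\\
y^i_{r,\nu}&=\Big(\prod_{j\in\supp\nu,\ r_{\pi(j)}=0}f_j\Big)\overline{g\chi^\nu}\,A(\eta)^*Q_\nu(\eta)z_i\otimes e_r(\nu).\label{eq:y}
\end{align}
\end{proposition}

\begin{proof}
Let $R_\nu$ be the sum of all products of the $B_j$ in which each index $j$ occurs $\nu_j$ times. It is the coefficient of $t^\nu$ in
\[
\Big(\mathrm{Id}-\sum_jt_jB_j\Big)^{-1}=A\big(\eta+(\chi_jt_j)_j\big)^{-1}A(\eta).
\]
Hence $R_\nu u(\eta)=\chi^\nu u_\nu(\eta)$ and $R_\nu^*L^*=\overline{\chi^\nu}A(\eta)^*Q_\nu(\eta)$.

Expand the finite sum $\mathcal A^{-1}=\sum_l\mathcal B^l$ into words in the indices $j$. A word annihilates $e_{\rm in}$ unless it follows a single path in each color, that is, unless its multi-index $\nu$ belongs to $\mathcal N_r$ for some stage $r$. In that case it leads to $e_r(\nu)$, whatever the order of its letters, and it collects one factor $f_j$ for each $j\in\supp\nu$. This gives \eqref{eq:x}, and the case $r=p$ gives $\mathcal Lx=G$.

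Likewise, a word leads from a basis vector of stage $r$ to $e_{\rm out}$ exactly when $\nu\in\mathcal N_{p-r}$ and this basis vector is $e_r(\nu)$. It collects a factor $f_j$ only in the colors with $r_a=0$. Taking adjoints gives \eqref{eq:y}.
\end{proof}

In particular, $x_r$ depends only on the parameters whose color satisfies $r_a\ge1$, and $y_r^i$ only on those with $r_a=0$. This is the independence we were looking for.

\subsection{Galerkin projection}\label{sec:galerkin}

We call a reduced model \emph{triangular} if $\MA(\xi)$ is lower triangular with unit diagonal. We temporarily allow complex entries.

\begin{proposition}\label{prop:galerkin}
There is a triangular model of order at most $3(k+1)4^kn$ whose output $\widetilde G$ satisfies
\[
\|G-\widetilde G\|_2\le6K\,2^{k/2}\,\frac{\Delta_u\Delta_Q}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
All expectations are taken in $\xi$. We call a subspace of $\mathcal H$ \emph{adapted} if it is spanned by vectors $v\otimes e$, where $v\in H$ and $e$ belongs to the product basis of $\mathcal K$.

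\emph{Step 1: the reduced space.} Each term \eqref{eq:x} or \eqref{eq:y} is a polynomial in at most one parameter of each color $a$, of degree at most $p_a$ in that parameter. As $\xi$ varies, it thus stays in an adapted subspace of dimension at most $2^k$. Let $X_1$ be the sum of these subspaces for the terms $x_{r,\nu}$ with $\nu\in\Lambda$ and the terms $y^i_{r,\nu}$ with $(\nu,i)\in\Lambda^Q$. In both cases $\nu$ determines $r$, so $\dim X_1\le2\cdot4^kn$.

Let $\bar x_r$ and $\bar y^i_r$ be the sums of the remaining terms, and let $\bar y^i=\sum_r\bar y^i_r$. Two distinct elements of $\mathcal N_{p-r}$ differ in a color with $r_a<p_a$. If $r_a=0$, the two terms \eqref{eq:y} are orthogonal in $L^2(\mu;\mathcal H)$ because the $f_j$ are centered. If $r_a>0$, their vectors $e_r(\nu)$ are orthogonal. Consequently,
\begin{equation}\label{eq:dualrest}
\sum_i\E\|\bar y^i\|^2\le K^2\Delta_Q^2.
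\end{equation}
Distinct elements of $\mathcal N_r$ have distinct supports, and $f_j$ is centered for every value of $\eta_j$. The cross terms therefore vanish in the second moment operator
\[
\Sigma_r=\E[\bar x_r\bar x_r^*]=\sum_{\nu\in\mathcal N_r\setminus\Lambda}\E[x_{r,\nu}x_{r,\nu}^*].
\]
So $\Sigma_r$ is block diagonal with respect to the basis of $\mathcal K$, and $\sum_r\operatorname{tr}\Sigma_r\le\Delta_u^2$. Let $X_2$ be spanned by the eigenvectors of all the $\Sigma_r$ with eigenvalue greater than $\Delta_u^2/n$. It is adapted, and $\dim X_2\le n$. The component $\check x_r$ of $\bar x_r$ orthogonal to $X_2$ belongs to $\mathcal H_r$ and satisfies
\begin{equation}\label{eq:weak}
\E|\langle\check x_r,v\rangle|^2\le\frac{\Delta_u^2}{n}\|v\|^2\qquad\text{for every fixed }v\in\mathcal H.
\end{equation}
We set $X=X_1+X_2$. This space is adapted and has dimension at most $3\cdot4^kn$. The orthogonal projection $\Pi_X$ on $X$ preserves each $\mathcal H_r$.

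\emph{Step 2: the error.} Let $\mathcal R=\Pi_X(\mathrm{Id}-\Pi_X\mathcal B\Pi_X)^{-1}\Pi_X$. The Galerkin approximation of $x$ in $X$ is $\widetilde x=\mathcal R\mathcal Ax$, and we put $\widetilde G=\mathcal L\widetilde x$. The operator $\mathcal S=\mathcal A-\mathcal A\mathcal R\mathcal A$ satisfies $\mathcal S\Pi_X=\Pi_X\mathcal S=0$, and $\|\mathcal S\|\le6$ by Lemma \ref{lem:norm}. Since $x-\sum_r\check x_r$ and $y^i-\bar y^i$ belong to $X$,
\[
\langle G-\widetilde G,z_i\rangle=\langle\mathcal A(x-\widetilde x),y^i\rangle=\langle\mathcal Sx,y^i\rangle=\sum_r\big\langle\check x_r,(\mathcal S^*\bar y^i)_r\big\rangle.
\]
The operator $\mathcal S$ is a polynomial in $\mathcal B$ and $\Pi_X$. By (S), its block from $\mathcal H_r$ to $\mathcal H_{r'}$ vanishes unless $r'\ge r$, and it involves only parameters of colors with $r_a=0$. For $r'\ge r$, the vector $\bar y^i_{r'}$ also involves only these parameters. Hence $(\mathcal S^*\bar y^i)_r$ is independent of $\check x_r$, and we may apply \eqref{eq:weak} conditionally on it. The Cauchy--Schwarz inequality over the stages and \eqref{eq:dualrest} yield
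\[
\|G-\widetilde G\|_2^2\le2^k\frac{\Delta_u^2}n\sum_i\sum_r\E\|(\mathcal S^*\bar y^i)_r\|^2\le36K^2\,2^k\,\frac{\Delta_u^2\Delta_Q^2}n.
\]

\emph{Step 3: an affine realization.} Choose an orthonormal basis of $X$ made of vectors $v\otimes e$, ordered by increasing $|r|$. The Galerkin matrix is then lower triangular with unit diagonal. Consider the row of $v\otimes\bigotimes_ae_{j_a,r_a}$. It depends on $\xi$ only through the terms $f_jB_j\otimes S_j'$ of the colors with $r_a=1$.

If $p_a=1$, the $f_j$ of color $a$ are affine in $\xi$. If $p_a\ge2$, only $j=j_a$ contributes to this row. Its contribution is $\sum_{l=0}^{p_a}\xi_{j_a}^l\ell_l$, where the $\ell_l$ are fixed linear forms in the earlier unknowns. We introduce the $p_a$ new unknowns
\[
w_{p_a}=\ell_{p_a},\qquad w_l=\ell_l+\xi_{j_a}w_{l+1}\quad(l=p_a-1,\dots,1),
\]
and replace this contribution by $\ell_0+\xi_{j_a}w_1$. At most $k$ unknowns are added per row. The resulting system is affine in $\xi$ and triangular.
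\end{proof}

\subsection{Assembly of the reduced model}\label{sec:assembly}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), $\|b\|\le1$ and $\|L\|_{HS}\le1$. For all $\delta,\gamma>0$, there is a constant $C$, depending only on $K$, $(\omega_J)$, $\delta$ and $\gamma$, with the following property. For every $n\ge1$, there is a real triangular reduced model of order at most $Cn^{1+\delta}$ such that
\[
\|s-\widetilde s\|_2\le Cn^{-1/2+\delta}E_n(u)E_n(Q)+Cn^{-\gamma}.
\]
\end{theorem}

\begin{proof}
We may assume $\delta\le1/2$ and $n\ge2$. Setting $A_j=0$ for $j>d$ preserves the assumptions. It changes $u$, $Q$ and $s$ by at most $K^2\omega_d$, and hence also $E_n(u)$ and $E_n(Q)$. Since $d$ may depend on $n$, it suffices to treat finitely many parameters.

By \eqref{eq:T} and \eqref{eq:sharp},
\[
s^\sharp(\xi)=\frac1M\sum_{l=1}^M\sum_p\sum_\lambda c_{p}\,P_\lambda(\xi')\,G_{l,p,\lambda}(\xi),
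\]
where each $G_{l,p,\lambda}$ has the form \eqref{eq:G}. Since $|P_\lambda|\le(\sqrt Km)^h$ by \eqref{eq:poly}, we can take $0\le c_p\le e^k4^k12^{kT}(\sqrt Km)^h$.

We replace each $G_{l,p,\lambda}$ by the output of its model from Proposition \ref{prop:galerkin}. The $m^h$ monomials $(\xi')^\lambda$ are the unknowns of one affine triangular system, since each nonconstant one is a parameter times an earlier one. The polynomial $P_\lambda(\xi')$ is a linear form in these unknowns. Multiplying the right-hand side of the corresponding model by this form multiplies its output by $P_\lambda(\xi')$. Together, these systems form one affine triangular model. We split its unknowns into real and imaginary parts and keep the real part of the output. This doubles the order and does not increase the error.

Let $D=16\sqrt2\,e\cdot12^T\cdot225K$. The order is at most $CD^km^hMn$. By Proposition \ref{prop:galerkin}, Lemma \ref{lem:sparse} and the bounds $E_n(u),E_n(Q)\le K$,
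\begin{equation}\label{eq:final}
\|\operatorname{Re}s^\sharp-\widetilde s\|_2\le CD^k(\sqrt Km)^{3h}\,n^{-1/2}\big(E_n(u)E_n(Q)+(2\rho)^k\big).
\end{equation}
We now choose, in this order,
\[
T=\lceil8\gamma/\delta\rceil,\qquad\theta=\frac{\delta}{4\log D},\qquad\rho=\frac{e^{-\gamma/\theta}}{12},\qquad h\ \text{such that}\ 2K\omega_h\le\rho.
\]
These numbers do not depend on $n$ or $d$. With $c$ as in Proposition \ref{prop:expansion}, we then set
\[
k=\lceil\theta\log n\rceil,\qquad m=\lceil(\gamma/c)\log n\rceil,\qquad M=\lceil n^{\delta/2}\rceil.
\]
We have $e^{2k}\le D^k\le Dn^{\delta/4}$, $(\sqrt Km)^{3h}\le Cn^{\delta/4}$ and $(12\rho)^k\le n^{-\gamma}$. The order is thus at most $Cn^{1+\delta}$. Propositions \ref{prop:expansion} and \ref{prop:coloring} give $\|s-\mathcal Ts\|_2\le Cn^{-\gamma}$ and $\|\mathcal Ts-s^\sharp\|_2\le Cn^{-\delta T/8}\le Cn^{-\gamma}$. We conclude with \eqref{eq:final}.
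\end{proof}

\begin{remark}[Summable diffusion coefficients]
Consider $-\operatorname{div}(a\nabla u)=f$ in $H_0^1(\Omega)$, where $a=\bar a+\sum_j\xi_j\psi_j$ is uniformly elliptic and the parameters are independent and uniform. If $(\|\psi_j\|_{L^\infty})_j\in\ell^p$ with $p<1$, then $E_n(u)\le Cn^{-(1/p-1/2)}$ by \cite{CDS}. The same holds for the dual solution of any bounded linear functional. The product of the two errors has exponent $2/p-1$, whereas Theorem \ref{thm:main} gives every exponent below $2/p-1/2$.
\end{remark}

\section{Optimal convergence rates}\label{sec:rates}

For $\alpha,\tau>0$ and $K\ge2$, let $\mathcal P(\alpha,\tau,K)$ be the class of problems that satisfy (A1), $\|b\|\le1$, and
\begin{equation}\label{eq:class}
\Big\|\sum_{j\le J}j^\alpha\xi_jA_j\Big\|\le K\quad(\xi\in\Xi,\ J\ge1),\qquad\sigma_i(L)\le i^{-\tau}\quad(i\ge1),
\end{equation}
where $L$ is compact with singular values $\sigma_i(L)$. The first condition is an operator version of the weighted ellipticity assumption of \cite{BCM}. It implies (A2) with $\omega_J=KJ^{-\alpha}$. The operator $L$ need not be Hilbert--Schmidt. A scalar output with $\|L\|\le1$ is admissible for every $\tau$. We put
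\[
\beta=\alpha+\min\{\tau,\alpha+1/2\}.
\]

\subsection{Upper bound}

The following estimate is known for diffusion equations \cite{BCM}. We include a proof in the present setting.

\begin{lemma}\label{lem:rate}
Let $0<\alpha'<\alpha$. For every problem in $\mathcal P(\alpha,\tau,K)$ and every $n\ge1$, there is a polynomial $v$, with exponents in a downward closed set of at most $n$ multi-indices, such that $\|u-v\|_2\le Cn^{-\alpha'}\|b\|$. The constant depends only on $\alpha$, $\alpha'$ and $K$.
\end{lemma}

\begin{proof}
Let $\|b\|=1$, $\alpha'<\alpha''<\alpha$ and $l_j=\lceil\log_2j\rceil$. For complex $|t|\le2^{\alpha''}$, \eqref{eq:class} gives
\[
\Big\|\sum_{j>h}t^{l_j}\xi_jA_j\Big\|\le2^{1+\alpha''}Kh^{\alpha''-\alpha},
\]
and we fix $h\ge1$ so that this is at most $1/(2K)$. Then $t\mapsto u(\xi',(t^{l_j}\xi_j)_{j>h})$ is holomorphic and bounded by $2K$ in this disc. At $t=1$, its Taylor polynomial of degree $q$ has error at most $C2^{-\alpha''q}$. It is a polynomial in $(\xi_j)_{j>h}$ with exponents in the downward closed set $\{\nu:\sum_jl_j\nu_j\le q\}$. For every $\delta>0$, this set has at most
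\[
2^{(1+\delta)q}\prod_{j\ge2}(1-j^{-1-\delta})^{-1}
\]
elements. Now apply $\Pi$, with $m$ a suitable multiple of $q$. By Lemma \ref{lem:head}, the error remains at most $C2^{-\alpha''q}$, and the number of terms is multiplied by at most $Cq^h$. The claim follows by choosing $\delta$ with $(1+\delta)\alpha'<\alpha''$.
\end{proof}

On a downward closed set, the monomials and the $P_\lambda$ span the same space, so $E_n(u)\le Cn^{-\alpha'}\|b\|$. Moreover, $v$ is the output of a triangular model of order at most $n$, whose unknowns are these monomials. The lemma also applies to the adjoint equation.

\begin{theorem}\label{thm:upper}
Assume (A3) and let $\delta>0$. For every problem in $\mathcal P(\alpha,\tau,K)$ and every $N\ge1$, there is a triangular reduced model of order at most $N$ with
\[
\|s-\widetilde s\|_2\le CN^{-\beta+\delta},
\]
where $C$ depends only on $\alpha$, $\tau$, $K$ and $\delta$.
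\end{theorem}

\begin{proof}
Let $0<\alpha'<\alpha$ and $\delta'>0$. Let $L_n$ be the singular value decomposition of $L$ truncated after $n$ terms. With $v$ from Lemma \ref{lem:rate}, the function $(L-L_n)v$ is the output of a model of order at most $n$. It approximates $(L-L_n)u$ with error at most $Cn^{-\alpha'-\tau}$.

For $L_nu$, let the basis $(z_i)$ begin with the left singular vectors of $L_n$, and let $Q$ be the dual variable of $L_n$. For $i\le n$, we approximate $Qz_i$ with $\lfloor n/i\rfloor$ terms by Lemma \ref{lem:rate}. This uses at most $n'=\lceil n(1+\log n)\rceil$ terms in total, so
\[
E_{n'}(Q)^2\le C\sum_{i\le n}i^{-2\tau}(i/n)^{2\alpha'}\le C(1+\log n)\,n^{-2\min\{\alpha',\,\tau-1/2\}}.
\]
We apply Theorem \ref{thm:main} to $L_n/\sqrt n$, with $n'$ in place of $n$, $\delta'$ in place of $\delta$, and $\gamma=\beta+1$. This gives a model for $L_nu$ of order at most $Cn^{1+2\delta'}$, with error at most $Cn^{2\delta'-\alpha'-\min\{\alpha'+1/2,\,\tau\}}$. We add the two models, and take $\alpha'$ close to $\alpha$ and $\delta'$ small.
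\end{proof}

\begin{remark}[Rough coefficients]
Consider a uniformly elliptic diffusion equation in three space dimensions with a multilevel coefficient. Suppose that level $l$ has $O(8^l)$ functions $\psi_j$, of amplitude $O(2^{-l/2})$ and with boundedly overlapping supports. Then the first condition in \eqref{eq:class} holds for all $\alpha<1/6$. For a scalar output, the squared effect gives the exponents below $1/3$, and Theorem \ref{thm:upper} gives those below $5/6$. Up to an arbitrarily small loss in the exponent, the order that guarantees accuracy $\varepsilon$ drops from $\varepsilon^{-3}$ to $\varepsilon^{-6/5}$.
\end{remark}

\subsection{Lower bound for arbitrary reduced models}

From now on the parameters are independent and uniform. The pseudo-dimension of a class of real functions $f$ is the Vapnik--Chervonenkis dimension of the sets $\{(\xi,y):f(\xi)>y\}$. We use three known facts.
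\begin{itemize}
\item[(F1)] A family of sets that is indexed by $R$ real coefficients, and defined by one polynomial inequality of degree at most $D_0$ in the point and the coefficients, has Vapnik--Chervonenkis dimension at most $2R\log_2(8eD_0)$ \cite{GJ}.
\item[(F2)] In a class of measurable $[0,1]$-valued functions of pseudo-dimension $P$, a subset that is $\varepsilon$-separated in $L^1$ of a probability measure, $0<\varepsilon\le1$, has at most $e(P+1)(2e/\varepsilon)^P$ elements \cite{Haussler}.
\item[(F3)] For an absolute constant $C_0$, at least half of the $D\times D$ sign matrices have spectral norm at most $C_0\sqrt D$ \cite[Section 4.4]{Vershynin}.
\end{itemize}

\begin{theorem}\label{thm:lower}
For every $\delta>0$ there is $c=c(\alpha,\tau,\delta)>0$ with the following property. For each $N\ge1$, some problem in $\mathcal P(\alpha,\tau,2)$ satisfies
\[
\|s-\widetilde s\|_2\ge cN^{-\beta-\delta}
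\]
for all reduced models of order at most $N$. If $\tau\ge\alpha+1/2$, this problem can be chosen with a scalar output.
\end{theorem}

\begin{proof}
\emph{The exponent $\alpha+\tau$.} Let $J=2N$, and let $V$ have the orthonormal basis $e_0,\dots,e_J$. Take
\[
A(\xi)=\mathrm{Id}-\tfrac12J^{-\alpha-1/2}\sum_{j=1}^J\xi_je_je_0^*,\qquad b=e_0,\qquad L=J^{-\tau}\sum_{j=1}^Je_je_j^*.
\]
This problem belongs to the class, and $s=\frac12J^{-\alpha-\tau-1/2}\sum_j\xi_je_j$. The output of a reduced model lies in a fixed subspace of dimension at most $J/2$. Hence $\|s-\widetilde s\|_2^2\ge J^{-2\alpha-2\tau}/24$.

\emph{The exponent $2\alpha+1/2$.} Fix $q\ge2$; the constants below may depend on $q$ and $\alpha$. Let $J\ge2$ and $D=J^q$. Split the first $d=2qJ$ parameters into blocks $\xi^1,\dots,\xi^{2q}\in[-1,1]^J$. Let
\[
V=\bigoplus_{i=0}^{2q}H_i,\qquad H_i=(\mathbb R^J)^{\otimes\min\{i,2q-i\}}.
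\]
Define $C_i(\xi):H_{i-1}\to H_i$ as the tensor product with $\xi^i/\sqrt J$ for $i\le q$, and as the contraction of the last index with $\xi^i/\sqrt J$ for $i>q$. Let $C_{q+1}$ be preceded by a $D\times D$ matrix $U$ with $\|U\|\le1$. The block shift $\sum_iC_i(\xi)$ is linear in $\xi$ and has norm at most $1$ on $\Xi$. We take
\[
A(\xi)=\mathrm{Id}-\varepsilon\sum_iC_i(\xi),\qquad\varepsilon=\tfrac12d^{-\alpha},\qquad b=1\in H_0,
\]
and we let $L$ read the component in $H_{2q}=\mathbb R$. This problem belongs to the class. Its output $s_U=\varepsilon^{2q}C_{2q}\cdots C_1$ is bounded by $1$. It is a combination of $D^2$ distinct multilinear monomials of degree $2q$, whose coefficients are the entries of $\varepsilon^{2q}U/D$. Thus
\[
\|s_U-s_{U'}\|_2=\varepsilon^{2q}3^{-q}D^{-1}\|U-U'\|_{HS}.
\]
A Hamming ball of radius $D^2/4$ contains a fraction at most $e^{-D^2/8}$ of the sign matrices. By (F3), greedy selection and division by $C_0\sqrt D$, we obtain at least $\frac12e^{D^2/8}$ admissible matrices $U$ at mutual Hilbert--Schmidt distances at least $\sqrt D/C_0$. Their outputs are $\varepsilon_0$-separated in $L^2$, with $\varepsilon_0=cD^{-2\alpha-1/2}$.

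Suppose that each of these outputs is within $\varepsilon_0/4$ of the output of a model of order at most $N\le D$. We may pad the models to order $N$. By Fubini's theorem, we may freeze the parameters $\xi_j$, $j>d$, without increasing the error. Each model then has $R=(d+1)N^2+2N$ coefficients. The condition $\widetilde s(\xi)>y$ reads
\[
\big(\ML\operatorname{adj}(\MA(\xi))\Mb-y\det\MA(\xi)\big)\det\MA(\xi)>0,
\]
an inequality of degree at most $4N+1$. By (F1), these outputs have pseudo-dimension at most $CJN^2\log D$. Clipping them to $[-1,1]$ increases neither the pseudo-dimension nor the errors. The clipped outputs are $\varepsilon_0/2$-separated in $L^2$, and hence $\varepsilon_0^2/8$-separated in $L^1$. Now (F2) gives
\[
D^2\le CJN^2(\log D)^2.
\]
For large $N$, take $J=\lceil N^{1/(q-1)}\rceil$. Then $N\le D/J$, and the last inequality fails. So for one of the problems, every model of order at most $N$ has error at least
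\[
\varepsilon_0/4\ge cN^{-(2\alpha+1/2)q/(q-1)}.
\]
Small values of $N$ follow by monotonicity. It remains to take $q$ large.
\end{proof}

\subsection{Where the squared effect remains optimal}

Theorem \ref{thm:main} uses the mean-square norm, and it projects enlarged equations instead of \eqref{eq:problem}. The next proposition explains both choices. The discrete inf-sup constant of a trial space $V_N$ and a test space $W_N$ of equal dimension is the minimum, over unit vectors $v\in V_N$, of the maximum of $\langle A(\xi)v,w\rangle$ over unit vectors $w\in W_N$.

\begin{proposition}\label{prop:barrier}
Let $a_0\in(0,1]$. There is $c=c(\alpha,a_0)>0$ such that, for each $N\ge1$, some symmetric coercive problem in $\mathcal P(\alpha,\tau,2)$ with a compliant scalar output has the following properties.
\begin{itemize}
\item[(a)] Every reduced model of order at most $N$ satisfies $\sup_\Xi|s-\widetilde s|\ge cN^{-2\alpha}$.
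\item[(b)] Every Petrov--Galerkin projection on parameter-independent spaces of dimension at most $N$, with discrete inf-sup constant at least $a_0$ on $\Xi$, satisfies $\|s-\widetilde s\|_2\ge cN^{-2\alpha}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $J=C_1N$, where the integer $C_1\ge2$ is large depending on $\alpha$ and $a_0$. Let $V$ have the orthonormal basis $e_0,\dots,e_J$, and set
\[
t=1+\frac{\xi_1}4,\qquad\varepsilon=\frac{(J+1)^{-\alpha}}4,\qquad
B=\frac1{\sqrt J}\sum_{j=1}^J\xi_{j+1}(e_je_0^*+e_0e_j^*).
\]
The problem $A=t\,\mathrm{Id}-\varepsilon B$, $b=e_0$, $L=e_0^*$ belongs to the class. Its output is
\[
s=\frac{t}{t^2-\varepsilon^2R},\qquad R=\frac1J\sum_{j=1}^J\xi_{j+1}^2.
\]

(a) Set all parameters other than $\xi_2,\dots,\xi_{J+1}$ to zero. The reduced solution equals $\Mu(0)$ whenever $\sum_j\xi_j\MA_j\Mu(0)=0$. This condition defines a subspace of codimension at most $N$. An extreme point of its intersection with the cube has at least $J-N\ge J/2$ coordinates equal to $\pm1$. At this point $s\ge s(0)+\varepsilon^2/2$, while $\widetilde s=\widetilde s(0)$. The uniform error is thus at least $\varepsilon^2/4$.

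(b) Let $Y=(Y_{ij})$ be the projection on $V_N$ along $W_N^\perp$. It has rank at most $N$, and the inf-sup condition at $\xi=0$ gives $\|Y\|\le1/a_0$. The projected solution satisfies $t\widetilde u-\varepsilon YB\widetilde u=Ye_0$. The Neumann series and $\E B=0$ give
\[
\E[\widetilde s\mid t]=\frac{Y_{00}}t+\frac{\varepsilon^2c_2}{t^3}+O(\varepsilon^3),\qquad
\E[s\mid t]=\frac1t+\frac{\varepsilon^2}{3t^3}+O(\varepsilon^4),
\]
where the implied constants depend only on $a_0$, and
\[
c_2=\E[e_0^*YBYBYe_0]=\frac{Y_{00}}{3J}\sum_{j=1}^J\big(Y_{0j}^2+Y_{0j}Y_{j0}+Y_{j0}^2+Y_{00}Y_{jj}\big).
\]
The sum $\sum_j|Y_{jj}|$ is at most the nuclear norm of $Y$, and hence at most $N/a_0$. So $|c_2|\le(N+3)/(3Ja_0^3)\le1/6$ for large $C_1$. In $L^2$, the function $t^{-3}$ has positive distance from the multiples of $t^{-1}$. Therefore $\|s-\widetilde s\|_2\ge c\varepsilon^2-O(\varepsilon^3)$, with an absolute $c>0$. This proves the claim for large $C_1$.
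\end{proof}

\begin{remark}
For symmetric coercive problems with the energy norm and equal primal trial and test spaces, the saddle point method of \cite{ZBN} is a Galerkin projection on the sum of the primal and dual spaces. Part (b) therefore applies to it.
\end{remark}

\section{Conclusion}

Under (A1)--(A3), reduced models for a Hilbert--Schmidt variable of interest converge in mean square with any exponent below the sum of the primal and dual polynomial exponents plus one half. On the class \eqref{eq:class} with uniform parameters, this determines the optimal exponent $\alpha+\min\{\tau,\alpha+1/2\}$. For scalar outputs, stable projections of the original equation on fixed spaces miss this exponent by at least one half.

The result is asymptotic. Its constants grow rapidly as $\delta$ decreases, and the construction has not been tested numerically. Two questions remain open. The first is whether the polynomial errors in Theorem \ref{thm:main} can be replaced by the errors of the best primal and dual subspaces. The second is whether a greedy or optimization-based algorithm attains the optimal exponent at a moderate offline cost.

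\end{document}
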